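# The cost of lowering the Rabin index of parity games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rabin index of a parity game is the least maximal color of a coloring that preserves the winner of every simple cycle. We ask how far it can be lowered when nodes may be copied and edges subdivided. Every game can be brought to Rabin index at most 1 in this way, at exponential cost. We prove that this cost is unavoidable and determine its exponent. For fixed $d>k\ge2$, taking a game with $n$ nodes and colors at most $d$ to Rabin index at most $k$ costs $2^{\alpha n}$ nodes in the worst case, up to polynomial factors, where $\alpha=q/(2q+k-2)$ and $q=\lceil(d-k)/2\rceil$. For the clique with colors $1,\dots,n$, every Rabin index in $o(n)$ requires $2^{n/2-o(n)}$ nodes, while $2^{n/2+o(n)}$ nodes suffice for Rabin index 1.

## 1 Introduction

In a parity game, two players move a token through a finite graph whose nodes are colored with natural numbers. The least color seen infinitely often decides the winner. The number of colors is a basic measure of how complicated such a game is, so it is natural to ask how many of them are needed.

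Huth, Kuo and Piterman [7] give an answer that does not depend on who owns which node. Their *Rabin index* is the least maximal color among the colorings that preserve winning regions and positional winning strategies under every ownership. These are exactly the colorings that preserve the parity of every simple cycle.

By definition, no such recoloring of the given graph can do better. To go further one has to change the graph. We consider two changes that are sound for every ownership: copying nodes, as in a product with a finite memory, and subdividing edges. We call the result an *expansion*. Expansions preserve the sequences of colors along plays, up to repetition, but they change which cycles are simple. It turns out that every game has an expansion of Rabin index at most 1. The question is how large an expansion with small Rabin index must be.

Our results, for games with $n$ nodes, are as follows.

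- We define a number $\delta_k(c)$ that depends only on the multiset of colors. For $k\ge1$, every game has an expansion with Rabin index at most $k$ and at most $n(n+1)2^{\delta_k(c)}$ nodes.
- For every clique with a bounded number of colors, this is optimal up to a polynomial factor.
- For the clique with colors $1,\dots,n$ and any $1\le k=o(n)$, the least size is $2^{n/2\pm o(n)}$. So every sublinear Rabin index costs essentially as much as Rabin index 1. For a variant with $2n$ nodes, the same holds with "bisimilar arena" in place of "expansion".
- We determine the worst-case cost of going from maximal color $d$ to Rabin index $k\ge1$. The bounds match up to a polynomial factor for fixed $d$, and up to a factor $2^{o(n)}$ whenever $k=o(n)$.
- The cost is exponential whenever the number of colors is fixed and each node has linearly many successors of each color. For fixed $d\ge2$, almost all arenas with colors $0,\dots,d$ therefore need exponential size even to reach Rabin index $d-1$.

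The lower bounds are unconditional. They concern the size of descriptions, not the time needed to solve games. They contrast with constructions that need only preserve the winner of the game, where quasi-polynomial size suffices to reach a logarithmic number of colors [8].

**Outline of paper.** Section 2 fixes notation and Section 3 defines expansions. The upper bound is in Section 4. Section 5 proves the main lemma, and Section 6 derives the lower bounds from it. Section 7 discusses related work and Section 8 concludes.

## 2 Background

A *colored arena* $A=(V,E,c)$ is a finite directed graph in which every node has a successor, together with a coloring $c\colon V\to\mathbb N$. Assigning each node to player 0 or player 1 turns it into a parity game. Player 0 wins a play if the least color occurring infinitely often is even.

Paths and cycles may repeat nodes. They are *simple* if they do not. The *$c$-color* of a cycle is the least value of $c$ on it. We write $c\equiv c'$ if the $c$-color and the $c'$-color of every simple cycle have the same parity. By [7, Proposition 1], this holds iff $c$ and $c'$ give the same winning regions and positional winning strategies under every ownership. The *Rabin index* is
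$$\mathsf{RI}(A)=\min\{\max_{v}c'(v)\mid c'\equiv c\}.$$

Throughout, $V=\{1,\dots,n\}$ is numbered so that $c$ is non-decreasing. We write $[i,j]$ for an interval of integers. Logarithms are to base 2. An arena is a *clique* if $(v,w)\in E$ for all $v\ne w$; it may or may not have loops.

Let $N[w]$ consist of $w$ and its successors. A set $Y\subseteq V$ is *absorbing* if it meets $N[w]$ for every $w\in V$. Supersets of absorbing sets are absorbing. In a clique, the absorbing sets are the non-empty ones.

## 3 Expansions

**Definition 1.** Let $A=(V,E,c)$ be a colored arena.

1. An *unfolding* of $A$ is a finite directed graph $H$ with a map $h$ from its nodes onto $V$ such that, for every node $x$, the successors of $x$ are mapped onto the successors of $h(x)$. We call $h(x)$ the *label* of $x$ and give $x$ the color $c(h(x))$. The number of nodes of $H$ is written $|H|$.
2. An *expansion* of $A$ is obtained from an unfolding by subdividing each edge zero or more times. New nodes on an edge $(x,y)$ get the color of $y$.
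3. For $k\ge1$, $\mathsf{size}_k(A)$ is the least number of nodes of an expansion of $A$ with Rabin index at most $k$.

Plays project from an expansion to $A$, and they can be lifted move by move. So under any ownership of $A$, inherited by the copies, $x$ and $h(x)$ have the same winner.

For example, take nodes $v_1,v_2,v_3$ with $c(v_i)=i$, edges $v_1\leftrightarrow v_2\leftrightarrow v_3$, and a loop at $v_3$. In an equivalent coloring the three colors are odd, even and odd, and strictly increasing. So the Rabin index is 3. Now subdivide $(v_2,v_3)$ by a node $u$. Giving $u$ color 0 and all other nodes color 1 preserves the parities of all three simple cycles. This expansion has Rabin index 1.

It is convenient to replace subdivisions by colors on edges.

**Definition 2.** Let $H$ be an unfolding of $A$, and let $\gamma$ map its edges to $[0,k]$. The *$\gamma$-color* of a cycle is the least value of $\gamma$ on its edges. We call $\gamma$ a *faithful $k$-coloring* if the $\gamma$-color and the $c$-color of every simple cycle of $H$ have the same parity.

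**Lemma 1.** *If some subdivision of an unfolding $H$ has Rabin index at most $k$, then $H$ has a faithful $k$-coloring. Conversely, if $H$ has a faithful $k$-coloring, then subdividing every edge once gives Rabin index at most $k$.*

**Proof:** Subdividing induces a bijection between simple cycles that preserves $c$-colors. Given an equivalent coloring $c'$ of the subdivision with values at most $k$, let $\gamma(x,y)$ be the least value of $c'$ on the path that replaces $(x,y)$, ends included. Given $\gamma$, color the new node on each edge $e$ with $\gamma(e)$ and all old nodes with $k$. In both cases corresponding cycles get the same color. ∎

The next quantity will turn out to govern the size of expansions.

**Definition 3.** Let $a$ be the first node of odd color.

1. The *height* of $Y\subseteq[a+1,n]$ is one plus the number of parity changes in the sequence of colors of $\{a\}\cup Y$, read in increasing order of nodes.
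2. For $k\ge1$, $\delta_k(c)$ is the least size of a set $X\subseteq[a+1,n]$ such that $[a+1,n]\setminus X$ has height at most $k$.

If no color is odd, the Rabin index is 0 and we put $\delta_k(c)=0$. Note that removing one node, or all nodes of one color, lowers the height by at most 2.

## 4 Lowering the Rabin index

One bit of memory per node of $X$ lowers the Rabin index to the height that deleting $X$ would leave. The construction is a form of the classical node splitting that gives a loop a single entry (see [3]).

**Theorem 1.** *For every colored arena $A$ with $n$ nodes and every $k\ge1$,*
$$\mathsf{size}_k(A)\le n(n+1)\,2^{\delta_k(c)}.$$

**Proof:** We may assume that some color is odd. Let $X$ attain $\delta_k(c)$. For $v<a$ put $\varphi(v)=0$. For $v\ge a$ outside $X$, let $\varphi(v)$ be the height of $[a+1,v]\setminus X$. Then $\varphi$ is non-decreasing on $V\setminus X$, is at most $k$, has the parity of $c$, and is positive from $a$ on.

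The nodes of $H$ are the pairs $(v,M)$ with $M\subseteq X\cap[1,v]$ such that $v\in M$ if $v\in X$. The label is $v$, and we call $M$ the memory. For each $(v,w)\in E$ there is an edge
$$(v,M)\longrightarrow\bigl(w,\ (M\cup\{w\})\cap X\cap[1,w]\bigr).$$
Call this edge *closing* if $w\in M$. Its color $\gamma$ is

- $\varphi(w)$, if $w\notin X$;
- $c(w)\bmod 2$, if the edge is closing;
- $k$, otherwise.

Let $C$ be a simple cycle with least label $w$. We claim that every closing edge of $C$ enters a node with label $w$.

Let such an edge lead from $(v,M)$ to $(u,M\cap[1,u])$, where $u\in M$. Walk backwards along $C$ from $(v,M)$. Entering a node with label above $u$ does not change the memory within $[1,u]$. Also, a node whose memory contains $u$ has label at least $u$. So the first node with label at most $u$ that we meet is $(u,M\cap[1,u])$. As $C$ is simple, we have then traversed all of $C$. Hence $u=w$, as claimed.

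If $w\notin X$, then $C$ has no closing edge, and its $\gamma$-color is $\varphi(w)$.

If $w\in X$, then every memory on $C$ contains $w$. So the edges of $C$ that enter label $w$ are closing and have color $c(w)\bmod2$. All its other edges have color at least 1, since $w>a$ and $k\ge1$. The $\gamma$-color of $C$ is therefore $c(w)\bmod2$.

Thus $\gamma$ is faithful. The unfolding has at most $n2^{|X|}$ nodes and $n^2 2^{|X|}$ edges, and Lemma 1 completes the proof. ∎

## 5 Encoding sets by nodes

In this construction, a node $(v,M)$ records a set of labels that have been visited. We show that an arbitrary unfolding with a faithful $k$-coloring has to keep similar records.

Given a set $S$ of labels, we explore the unfolding using only labels in $S$, and go through the colors in increasing order. In each round we either force the edge colors to rise, which can happen only $k$ times, or reach nodes that reveal part of $S$. The difficulty is that one final node must reveal all these parts, to a reader who does not know $S$.

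Fix an arena $A$, an unfolding $H$ and a faithful $k$-coloring $\gamma$. Let $I_1,\dots,I_b$ be consecutive non-empty intervals of $V$, in increasing order, with union $U$. For $R\subseteq[1,b]$ put
$$J_i(R)=\{v\in I_i\mid c(v)\not\equiv |R\cap[1,i-1]|\pmod2\}.$$

**Lemma 2.** *To every non-empty $S\subseteq U$ one can assign a pair $(R,Z)$, with $R\subseteq[1,b]$ and $Z\subseteq S$, so that the following hold.*

1. *$|R|\le k$, and $J_i(R)\neq\emptyset$ for all $i\in R$.*
2. *For all $i\in[1,b]\setminus R$, the set $(S\cap J_i(R))\setminus Z$ is not absorbing.*
3. *As $S$ varies, each $R$ is paired with at most $|H|\binom{n+b}{b}$ different sets $Z$.*
4. *If $A$ is a clique, $I_1=\{a\}$, $a\in S$ and $|S|\ge3$, then $1\in R$.*

**Proof:** For every node $x$ of $H$ and every $v\in N[h(x)]\setminus\{h(x)\}$, fix a successor $x\cdot v$ with label $v$. These choices are made once, for all $S$. We discard all other edges, so no loops remain.

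Given $S$, we run rounds $i=1,\dots,b$. We maintain a number $t$, a set $W$ of nodes of $H$, and a set of labels $P(x)$ for each $x\in W$. Before round $i$ they satisfy:

- **(A)** $W\neq\emptyset$, and $h(x)\in P(x)\subseteq S$ for all $x\in W$.
- **(B)** If $x\in W$, $v\in S\cap N[h(x)]\cap(I_i\cup\dots\cup I_b)$ and $v\notin P(x)$, then
$$x\cdot v\in W,\qquad \gamma(x,x\cdot v)\ge t,\qquad P(x\cdot v)\subseteq P(x)\cup\{v\}.$$

Initially $t=0$, $W=h^{-1}(S)$ and $P(x)=\{h(x)\}$, and both conditions hold.

**Data that depend only on $i$ and $t$.** Let
$$J=\{v\in I_i\mid c(v)\not\equiv t\pmod 2\},\qquad \Lambda=J\cup I_{i+1}\cup\dots\cup I_b.$$
Let $G$ consist of the nodes of $H$ with labels in $\Lambda$ and the edges between them of color at least $t$. If a simple cycle of $G$ contains a label in $J$, then its least label is in $J$. Faithfulness therefore gives:

> $(\ast)$ Every simple cycle of $G$ that contains a label in $J$ has $\gamma$-color at least $t+1$.

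A *gate* is an edge $e=(y,y')$ of $G$ with $h(y')\in J$. Its *region* $C_e$ is the set of nodes reachable from $y'$ in $G-y$, including $y'$. List the gates by non-decreasing size of their regions, breaking ties by a fixed order on edges.

**Round $i$.** Call an edge $(x,x\cdot v)$ *live* if $x\in W$ and $v\in(S\cap\Lambda)\setminus P(x)$. By (B), live edges stay in $W$ and have color at least $t$. Call $x\in W$ *ready* if $(S\cap J)\setminus P(x)$ is absorbing. Since $h(x)\in P(x)$, a ready node has a live edge to a node with label in $J$. Both notions always refer to the values of $W$ and $P$ at the start of the round.

Choose a strongly connected component $B$ of the graph of live edges on $W$ such that no live edge leaves $B$.

*Case 1: no node of $B$ is ready.* Replace $W$ by $B$ and end the round. Conditions (A) and (B) are preserved.

Otherwise $B$ contains a live edge to a node with label in $J$. Every node of $B$ is then entered by a live edge, so $B$ with its live edges is a strongly connected subgraph of $G$. In particular, the region of some gate meets $B$. Let $e=(y,y')$ be the first such gate in the list, and put $D=B\cap C_e$.

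Say that $u$ *dominates* $x$ if every path from $y$ to $x$ in $G$ contains $u$. For $x\in D$ put
$$P'(x)=P(x)\cup\{h(u)\mid u\in B\text{ and }u\text{ dominates }x\}.$$

*Case 2: $B$ has a ready node, but $D$ has none.* Replace $W$ by $D$ and $P$ by $P'$.

*Case 3: $D$ has a ready node.* Replace $W$ by the set of ready nodes of $D$, $P$ by $P'$, and $t$ by $t+1$.

**Cases 2 and 3 preserve the conditions.** Condition (A) is clear. For (B), let $x\in D$ and let $v\in S\cap N[h(x)]\cap(I_{i+1}\cup\dots\cup I_b)$ with $v\notin P'(x)$. Put $u=x\cdot v$.

The edge $(x,u)$ is live, so it lies in $G$ and $u\in B$. As $v\notin P'(x)$, the node $u$ does not dominate $x$. In particular $u\ne y$, and so $u\in D$. Every dominator of $u$ other than $u$ itself dominates $x$. Together with $P(u)\subseteq P(x)\cup\{v\}$, this gives $P'(u)\subseteq P'(x)\cup\{v\}$. This settles Case 2.

In Case 3 we also assume that $x$ is ready. Since $v\notin J$ and $P(u)\subseteq P(x)\cup\{v\}$, the node $u$ is ready too. It remains to show that $\gamma(x,u)\ge t+1$.

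Take a live edge $f=(u,u')$ with $h(u')\in J$. It is a gate whose region meets $B$. We claim that $y\in C_f$. If not, all paths from $u'$ in $G-u$ avoid $y$. Since $u\in C_e$, this implies $C_f\subseteq C_e\setminus\{u\}$. Then $f$ precedes $e$ in the list, contrary to the choice of $e$.

As $u$ does not dominate $x$, there is a path from $y$ to $x$ in $G-u$. Hence $x\in C_f$. Take a simple path from $u'$ to $x$ in $G-u$, possibly of length zero. With the edges $(x,u)$ and $(u,u')$ it forms a simple cycle of $G$ that contains a label in $J$. By $(\ast)$, $\gamma(x,u)\ge t+1$.

**The pair $(R,Z)$.** Let $R$ be the set of rounds in which Case 3 occurs. Round $i$ then starts with $t=|R\cap[1,i-1]|$ and uses $J=J_i(R)$. Choose a node $x^*$ in the final set $W$, and let $Z$ be the final value of $P(x^*)$. Note that $W$ only shrinks and $P(x^*)$ only grows. We verify the four claims.

**1.** In Case 3, some node of $B$ has its label in $J$, and it lies on a simple cycle of $G$. So $J\ne\emptyset$, and $(\ast)$ gives $t+1\le k$.

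**2.** In Cases 1 and 2, no node that remains in $W$ was ready. This applies to $x^*$, and $P(x^*)\subseteq Z$.

**3.** Let $Z_0=\{h(x^*)\}$, and let $Z_i$ be the value of $P(x^*)$ after round $i$. The sequence $|Z_1|\le\dots\le|Z_b|\le n$ takes at most $\binom{n+b}{b}$ values. It suffices to show that $R$, $x^*$ and this sequence determine every $Z_i$.

Suppose that $Z_{i-1}$ is known. If $|Z_i|=|Z_{i-1}|$, then $Z_i=Z_{i-1}$. Otherwise round $i$ ended in Case 2 or 3. From $R$ we know $G$ and its list of gates. We have $x^*\in B\cap C_e$, and the regions of all earlier gates miss $B$. So $e=(y,y')$ is the first gate whose region contains $x^*$, and we can find it without knowing $S$.

List the dominators of $x^*$ in their order along a fixed simple path $\pi$ from $y$ to $x^*$ in $G$. Those in $B$ form a final segment of this list. To see this, let a dominator $u\in B$ precede a dominator $w$. Follow $\pi$ up to $u$, which avoids $w$, and continue to $x^*$ inside $B$. This path of $G$ must contain $w$, so $w\in B$.

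Hence $Z_i$ is the union of $Z_{i-1}$ with the labels of a final segment of a known list. Such unions form a chain under inclusion, so $Z_i$ is determined by its size.

**4.** In round 1 we have $J=\{a\}$. A node $x\in W$ is ready iff $h(x)\ne a$, and it has live edges to all labels in $S\setminus\{h(x)\}$. So Case 1 does not occur. Take $x\in D$. If $x$ is not ready, it has live edges to two distinct ready nodes. One of them differs from $y$ and thus lies in $D$. So Case 3 occurs. ∎

## 6 Lower bounds

We first show that Theorem 1 is close to optimal on cliques.

**Theorem 2.** *Let $A$ be a clique with $n$ nodes whose first node of odd color is $a$, and let $k\ge1$ and $L\ge0$. Partition $[a,n]$ into intervals $I_1=\{a\},I_2,\dots,I_b$, each of which is monochromatic or has at most $L$ nodes. Then*
$$\mathsf{size}_k(A)\ \ge\ \frac{2^{\,\delta_k(c)-kL-b}}{\binom{n+b}{b}}.$$

**Proof:** Put $m=n-a$. If $m\le2$, the bound is at most 1, so let $m\ge3$. By Lemma 1 it suffices to bound $|H|$ for an unfolding $H$ with a faithful $k$-coloring.

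There are $2^m-m-1\ge2^{m-1}$ sets $S\subseteq[a,n]$ with $a\in S$ and $|S|\ge3$. Let $(R,Z)$ be the pair that Lemma 2 assigns to one of them. Then $1\in R$. Put
$$X_R=\bigcup_{i\notin R}J_i(R),\qquad X'_R=\bigcup_{i\in R}\bigl(I_i\setminus J_i(R)\bigr).$$
Both sets lie in $[a+1,n]$. For $i\in R$ we have $J_i(R)\ne\emptyset$, so monochromatic intervals contribute nothing to $X'_R$. Hence $|X'_R|\le kL$.

Remove $X_R\cup X'_R$. The colors that remain in $I_i$ have the parity of $|R\cap[1,i]|$. These numbers start at 1, do not decrease, and are at most $k$. So the remaining part of $[a+1,n]$ has height at most $k$, and
$$|X_R|\ge\delta_k(c)-kL.$$

In a clique only the empty set fails to be absorbing. So Lemma 2(2) and $Z\subseteq S$ give $S\cap X_R=Z\cap X_R$. Each pair $(R,Z)$ is therefore assigned to at most $2^{m-\delta_k(c)+kL}$ of our sets. There are at most $2^{b-1}$ choices of $R$, and Lemma 2(3) yields
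$$2^{m-1}\le2^{b-1}\,|H|\binom{n+b}{b}\,2^{m-\delta_k(c)+kL}.$$
This is the required bound. ∎

If the number of colors is bounded, we can take $L=0$ and $b$ bounded. Theorems 1 and 2 then show that $\mathsf{size}_k(A)$ is within a polynomial factor of $2^{\delta_k(c)}$, for every such clique.

At the other extreme, let $K_n$ be the clique without loops on $n\ge2$ nodes with $c(v)=v$. To state a result that does not mention subdivisions, we also define a split version $\widehat K_n$. For each $v\in[1,n]$ it has nodes $v^-$ and $v^+$ of color $v$. Its edges are $(v^-,v^+)$ and $(v^+,w^-)$ for $w\neq v$. Two arenas are *bisimilar* if a color-preserving bisimulation relates every node of either one to some node of the other.

**Theorem 3.** *For $n\ge2$ and $1\le k\le n$,*
$$\frac n2-O\Bigl(\sqrt{nk}\,\log\frac{2n}{k}\Bigr)\ \le\ \log\mathsf{size}_k(K_n)\ \le\ \frac n2+2\log(n+1).$$
*The same bounds hold for the logarithm of the least number of nodes of an arena that is bisimilar to $\widehat K_n$ and has Rabin index at most $k$. In particular, both sizes are $2^{n/2\pm o(n)}$ for $k=o(n)$.*

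**Proof:** The set $[2,n]$ has height $n$, and removing the even nodes leaves height 1. So $(n-k)/2\le\delta_k(c)\le n/2$, and Theorem 1 gives the upper bound. For the lower bound use Theorem 2 with $L=\lceil\sqrt{n/k}\,\rceil$ and $b\le\lceil\sqrt{nk}\,\rceil+1$. Then $k$, $kL$ and $b$ are in $O(\sqrt{nk})$, and
$$\log\binom{n+b}{b}\le b\log\frac{e(n+b)}{b}=O\Bigl(\sqrt{nk}\,\log\frac{2n}k\Bigr).$$

Subdividing every edge of an unfolding of $K_n$ once gives an arena bisimilar to $\widehat K_n$. So the upper bound carries over.

Conversely, let $A'$ be bisimilar to $\widehat K_n$, and let $c'$ be an equivalent coloring of $A'$ with values at most $k$. No two nodes of $\widehat K_n$ are bisimilar: colors identify $v$, and $v^-$ has a successor of its own color while $v^+$ has none. Hence $A'$ is an unfolding of $\widehat K_n$.

Fix a successor $s(z)$ for every copy $z$ of a node $w^-$. Let $H$ have the copies of all nodes $v^+$ as its nodes. For each copy $x$ of $v^+$ and each $w\ne v$, choose a successor $z$ of $x$ that is a copy of $w^-$. Add to $H$ the edge $(x,s(z))$ with color $\min\{c'(x),c'(z)\}$.

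Then $H$ is an unfolding of $K_n$. Since $z$ determines $s(z)$, each simple cycle of $H$ comes from a simple cycle of $A'$. So the edge coloring is faithful. By Lemma 1, $\mathsf{size}_k(K_n)\le n|H|$, and the error term absorbs the factor $n$. ∎

The error term is below $n/4$ when $k/n$ is a sufficiently small constant. So there is an $\varepsilon>0$ for which even Rabin index $\varepsilon n$ requires exponential size.

We now determine the worst case. Let $F(n,d,k)$ be the maximum of $\mathsf{size}_k(A)$ over all arenas with $n$ nodes and colors at most $d$. For $1\le k<d$ put
$$q=\Bigl\lceil\frac{d-k}2\Bigr\rceil,\qquad
\alpha(d,k)=\begin{cases}1&\text{if }k=1,\\[2pt] \dfrac{q}{2q+k-2}&\text{if }k\ge2.\end{cases}$$

**Theorem 4.** *For $1\le k<d\le n$,*
$$\alpha(d,k)\,n-O\Bigl(d\log\frac{2n}d\Bigr)\ \le\ \log F(n,d,k)\ \le\ \alpha(d,k)\,n+2\log(n+1).$$
*Moreover, if $k=o(n)$, then $\log F(n,d,k)=\alpha(d,k)\,n\pm o(n)$, uniformly in $d$.*

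**Proof:** First let $k=1$. The upper bound follows from $\delta_1(c)\le n$. The clique with one node of color 1 and $n-1$ nodes of color 2 has $\delta_1(c)=n-1$. Theorem 2 with $b=2$ and $L=0$ gives $\log F(n,d,1)\ge n-O(\log n)$, which proves both claims.

Now let $k\ge2$ and $p=2q+k-2$. Then $2q\le p$ and $p+1\le d\le p+2$.

**1. Upper bound.** Place the colors $2,\dots,p+1$ around a circle. Choose $q$ of them, no two adjacent on the circle. By averaging, some rotation $Q$ of this choice contains the colors of at most $qn/p$ nodes. For colors $j\in[1,p+2]\setminus Q$ put
$$\psi(j)=j-2\,|Q\cap[1,j]|.$$
This map preserves parity. It is non-decreasing, as $Q$ contains no two consecutive integers. Also $\psi(1)=1$ and $\psi(p+2)=k$. So removing from $[a+1,n]$ the nodes with colors in $Q$ leaves height at most $k$. Thus $\delta_k(c)\le qn/p$, and Theorem 1 applies.

**2. Lower bound.** Take a clique with one node of color 1 and at least $\lfloor(n-1)/p\rfloor\ge n/p-1$ nodes of each color $2,\dots,p+1$, and no other colors. The set $[2,n]$ has height $p+1$. If fewer than $q$ colors are removed entirely, the height stays at least $p+1-2(q-1)=k+1$. So $\delta_k(c)\ge qn/p-q$. Apply Theorem 2 to the color classes, with $L=0$ and $b=p+1\le d$.

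**3. Sublinear $k$.** Let $d'=\min\{d,\ k+2\lceil\sqrt{nk}\,\rceil\}$. Then $d'=o(n)$, so
$$\log F(n,d,k)\ge\log F(n,d',k)\ge\alpha(d',k)\,n-o(n).$$
If $d'=d$, we are done. Otherwise $\alpha(d',k)=\frac12-o(1)$, while $\alpha(d,k)\le\frac12$. ∎

For instance, for fixed $d\ge3$, saving a single color costs $2^{n/(d-1)}$ nodes in the worst case, up to a polynomial factor.

Finally, exponential cost does not require a clique. Large out-degree in each color is enough.

**Theorem 5.** *Let $1\le k<d$, $r\ge1$ and $q=\lceil(d-k)/2\rceil$. Let $A$ be an arena with $n$ nodes in which every node has at least $r$ successors of each color $1,\dots,d$. Then*
$$\mathsf{size}_k(A)\ge\frac{2^{qr}}{(2n)^{3d}}.$$

**Proof:** Let $H$ be an unfolding with a faithful $k$-coloring. Apply Lemma 2 with $I_i=c^{-1}(i)$ for $i=1,\dots,d$, and let $m=|U|$.

Let $(R,Z)$ be assigned to $S$. If $i$ is the $s$-th element of $[1,d]\setminus R$, then $|R\cap[1,i-1]|=i-s$. So $J_i(R)=I_i$ whenever $s$ is odd. As $|R|\le k$, there are at least $q$ such indices $i$. Take the first $q$.

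For each of them, Lemma 2(2) gives a node $w_i$ such that $S$ and $Z$ agree on $I_i\cap N[w_i]$. These $q$ sets are disjoint, and each has at least $r$ elements. So $R$, $Z$ and the nodes $w_i$ leave at most $2^{m-qr}$ possibilities for $S$. Counting the non-empty sets $S$ gives
$$2^{m-1}\le2^d\,|H|\binom{n+d}{d}\,n^q\,2^{m-qr}.$$
The claim follows from Lemma 1, since $\binom{n+d}d\le(2n)^d$ and $q\le d$. ∎

Fix $d\ge2$. Choose colors uniformly from $[0,d]$ and include each edge with a fixed positive probability, all independently. By Chernoff's bound, Theorem 5 applies with $r=\Omega(n)$ with probability tending to 1. Every expansion with Rabin index below $d$ then has $2^{\Omega(n)}$ nodes.

## 7 Related work

The Rabin index of games and its characterization by simple cycles are due to Huth, Kuo and Piterman [7]. That characterization is the only result of theirs that we use. In particular, we do not use Lemma 2 or Theorem 1 of the conference version, which assert that the algorithm `rabin` reaches the Rabin index. As stated there, they fail on the four-node expansion in Section 3. It meets both hypotheses of that lemma, and `rabin` leaves its maximal color at 3, although its Rabin index is 1.

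Loho, Maat and Skomra [9] study which patterns of winners on the cycles of a digraph can be realized by weights, and how large the weights must be. As in [7], the graph is fixed.

Carton and Maceiras [2] minimize the colors of deterministic parity automata. There all cycles must keep their parity, and the minimum depends only on the accepted language, so copying states does not help. Casares, Colcombet, Fijalkow and Lehtinen [4] give optimal transformations of acceptance conditions that likewise concern all infinite runs. The trade-off studied here arises because [7] constrains only simple cycles.

The closest lower bound is that of Carter, Ferrante and Thomborson [3]. They show that node splitting needs exponentially many nodes to make the complete flow graph reducible. Complete graphs as hard instances, and dominators as the means of analyzing copies, are familiar from that setting. An unfolding with small Rabin index need not be reducible, however, and no entry node is given from which to compute dominators. Lemma 2 may use a different subgraph and a different root in every round, and recovers all the roots it needs from one node.

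Products with separating automata and register games reduce the number of colors at quasi-polynomial cost [1, 6, 8]. Czerwiński et al. [6] prove a quasi-polynomial lower bound for separating automata. These constructions have to preserve the winner of the game, but not the winner of every simple cycle of the product. Theorem 3 shows that the latter requirement makes the cost exponential. Recent preprints give polynomial-time algorithms for solving parity games; see Comin [5] and the references there. Our bounds are independent of those results.

## 8 Conclusions

Copying nodes and subdividing edges can lower the Rabin index of any parity game to at most 1. We determined the worst-case size of such a reduction up to a polynomial factor when the maximal color is fixed, and up to a factor $2^{o(n)}$ for every sublinear target index. For a fixed number of colors, polynomial expansions cannot save even one color on almost all arenas. In that setting they gain nothing over recoloring the given graph as in [7].

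Two cases remain open. The lower bound of Theorem 3 says nothing when $k$ is close to $n$, and we do not know whether $\mathsf{size}_k(K_n)\ge2^{\Omega(n-k)}$ throughout that range. Also, the arenas for which we prove exponential bounds are dense. It would be interesting to know whether arenas of bounded out-degree can require $2^{\Omega(n)}$ nodes.
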